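# A Short Proof of Convergence for Fictitious Play in Nondegenerate Games with Ordinal Complementarities and Diminishing Returns

Claude

*Autonomous unpublished manuscript*

**Abstract** Berger (2003, 2008) showed that discrete-time fictitious play approaches equilibrium in every nondegenerate bimatrix game with ordinal complementarities and diminishing marginal returns, however ties are broken. We give a short, self-contained proof. It needs no analysis of improvement cycles or simultaneous switches, and no convergence theorem for $2\times 2$ games. Under the same assumptions it shows that the beliefs of each process converge to a single equilibrium at the rate $O(1/t)$, with a constant depending on the process.

*Journal of Economic Literature* classification numbers: C72, D83.

**Key words** Fictitious Play, Ordinal Complementarities, Diminishing Returns, Single Crossing.

## 1 Introduction

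In Brown's (1951) *fictitious play* (FP), two players meet repeatedly, and each chooses a best response to the frequencies of the other's past choices. These frequencies, called beliefs, approach the set of Nash equilibria in zero-sum games (Robinson, 1951) and in nondegenerate $2\times2$ games (Miyazawa, 1961, Monderer and Shapley, 1996). In general they may cycle (Shapley, 1964).

Krishna (1992) proved convergence for games with strategic complementarities and diminishing marginal returns, provided that an indifferent player chooses her highest best response. An example of Monderer and Sela (1996) shows that this proviso cannot simply be deleted. Berger (2003, 2008) replaced it by nondegeneracy of the game. He also weakened strategic complementarities to an ordinal condition of the kind studied by Milgrom and Shannon (1994). His theorem is the subject of this note.

The proof in Berger (2003) follows the play from cell to cell of the bimatrix.[^1] By the improvement principle of Monderer and Sela (1997), a nonconvergent process produces a cycle of profitable deviations. Steps at which both players switch are removed from this cycle by a case analysis, which relies on a waiting-time estimate, on compactness arguments, and on convergence in the $2\times2$ case. A planar argument then excludes the remaining cycles. Improvement paths give more direct arguments for alternating updating and for continuous time (Berger, 2007a, 2007b), but those are different processes.

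We follow the *cuts* between adjacent strategies instead of the cells. Each cut carries a score, the cumulative payoff advantage of the strategy above it over the strategy below it. Whether the score rises or falls depends only on which side of one particular cut the opponent plays. If play never settles, we find two cuts, one for each player, which are crossed infinitely often and govern each other in this way. The players must then be on opposite sides of these cuts in every round. This keeps both scores bounded, and convergence follows.

Several ingredients are old. Cumulative payoffs are the state variables of Robinson (1951), and their update rule also underlies the improvement principle. The use of concavity to locate best responses to mixed beliefs is due to Krishna (1992). Iterating a monotone map is a standard device under complementarities (Topkis, 1979), and a quadrant sealed off by single crossing appears in Berger (2003, Lemma 7). Our Lemma 2 builds on two familiar facts: strict equilibria absorb FP, and players may miscoordinate forever while their beliefs converge (see Fudenberg and Kreps, 1993). The contribution here is the pairing of cuts, which makes these simple ideas sufficient for the $n\times m$ game.

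Section 2 fixes the notation, and Section 3 records the basic properties of cuts. Section 4 proves the theorem. Section 5 comments on the scope of the argument.

[^1]: Our comparison refers to the 2003 manuscript. We have not had access to Krishna's unpublished paper or to the full text of the journal version, Berger (2008).

## 2 Notation and Definitions

### 2.1 Fictitious Play

In the bimatrix game $(A,B)$, player 1 picks a row $i\in N=\{1,\dots,n\}$ and player 2 a column $j\in M=\{1,\dots,m\}$. They receive $a_{ij}$ and $b_{ij}$. We write $S_n$ and $S_m$ for the sets of mixed strategies and $\mathbf e_k$ for the $k$-th unit vector.

**Definition 1** *An* FP process *is a sequence of beliefs $(\mathbf x(t),\mathbf y(t))\in S_n\times S_m$, $t=1,2,\dots$, with an arbitrary first term and with*

$$(t+1)\,\mathbf x(t+1)=t\,\mathbf x(t)+\mathbf e_{i_t},\qquad (t+1)\,\mathbf y(t+1)=t\,\mathbf y(t)+\mathbf e_{j_t},\tag{1}$$

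*where $i_t$ is any pure best response to $\mathbf y(t)$ and $j_t$ is any pure best response to $\mathbf x(t)$. We call $(i_t,j_t)$ the* play *at time $t$.*

The *fictitious play property* is the requirement that all FP processes of the game converge to its set of Nash equilibria.

### 2.2 The Class of Games

For $1\le i<n$ and $1\le j<m$, define the *marginal returns* $\alpha_i:M\to\mathbb R$ and $\beta_j:N\to\mathbb R$ by

$$\alpha_i(l)=a_{i+1,l}-a_{il},\qquad \beta_j(k)=b_{k,j+1}-b_{kj}.$$

**Definition 2** *The game $(A,B)$*

*(i) is* nondegenerate *if the entries within each column of $A$, and within each row of $B$, are distinct;*

*(ii) has* ordinal complementarities *(OC) if, whenever $i<i'$ and $j<j'$,*

$$a_{i'j}>a_{ij}\Longrightarrow a_{i'j'}>a_{ij'}\qquad\text{and}\qquad b_{ij'}>b_{ij}\Longrightarrow b_{i'j'}>b_{i'j};$$

*(iii) has* diminishing marginal returns *(DMR) if $\alpha_i(j)$ is strictly decreasing in $i$ for each column $j$, and $\beta_j(i)$ is strictly decreasing in $j$ for each row $i$.*

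These are Berger's hypotheses.[^2] Throughout Sections 3 and 4 we fix a game satisfying all three, together with an FP process for it.

[^2]: Definition 6 of Berger (2003) prints both interior index ranges in front of both inequalities. As his Lemma 4 requires, the inequality for $A$ is meant for every column, and the one for $B$ for every row.

## 3 Some Properties of Cuts

*Cut $i$* of player 1 separates the rows $\le i$ from the rows $>i$. To each cut with $1\le i<n$ we attach a threshold and a score.

The *threshold* $\sigma(i)\in\{0,\dots,m\}$ is the number of columns $j$ with $\alpha_i(j)<0$. By nondegeneracy $\alpha_i$ never vanishes, and by OC it stays positive once it is positive. Hence

$$\alpha_i(j)<0\ \text{ for } j\le\sigma(i),\qquad \alpha_i(j)>0\ \text{ for } j>\sigma(i).\tag{2}$$

By DMR, a negative marginal return stays negative when $i$ increases. So *$\sigma$ is nondecreasing*.

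The *score* at time $t$ is

$$U_i(t)=t\,\big[(A\mathbf y(t))_{i+1}-(A\mathbf y(t))_i\big]=t\sum_{j\in M}\alpha_i(j)\,y_j(t).$$

From (1) we get

$$U_i(t+1)=U_i(t)+\alpha_i(j_t).\tag{3}$$

By DMR, the finitely many differences $\alpha_i(j)-\alpha_{i+1}(j)$ have a common lower bound $\delta>0$. Therefore

$$U_i(t)\ge U_{i+1}(t)+\delta t\qquad(1\le i<n-1).\tag{4}$$

Finally,

$$i_t>i\ \Longrightarrow\ U_i(t)\ge0,\qquad\qquad i_t\le i\ \Longrightarrow\ U_i(t)\le0.\tag{5}$$

Indeed, (4) and the optimality of $i_t$ give $U_i(t)\ge U_{i_t-1}(t)\ge0$ in the first case, and $U_i(t)\le U_{i_t}(t)\le0$ in the second.

For cut $j$ of player 2, where $1\le j<m$, let $\tau(j)$ be the number of rows $i$ with $\beta_j(i)<0$, and let $V_j(t)=t\sum_{i\in N}\beta_j(i)\,x_i(t)$. Then $\tau$ is nondecreasing, and (2)–(5) hold with the players' roles exchanged.

## 4 Convergence of Fictitious Play

Call cut $i$ of player 1 *active* if each of the inequalities $i_t\le i$ and $i_t>i$ holds for infinitely many $t$. This forces $1\le i<n$. Active cuts of player 2 are defined in the same way. The first lemma finds two active cuts that govern each other.

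**Lemma 1** *If play is not eventually constant, there are active cuts $p$ of player 1 and $q$ of player 2 with $\sigma(p)=q$ and $\tau(q)=p$.*

*Proof* If $i$ is active, then so is $\sigma(i)$. Otherwise $j_t$ eventually stays on one side of $\sigma(i)$. By (2) and (3), the increments of $U_i$ then eventually have one sign and are bounded away from zero, so $U_i(t)$ tends to $+\infty$ or to $-\infty$. By (5), $i_t$ eventually stays on one side of $i$, a contradiction. Likewise, $\tau$ maps active cuts to active cuts.

Some player uses two strategies infinitely often and so has an active cut. Hence both players have one. Thus $\tau\circ\sigma$ is a nondecreasing map of the nonempty finite set of player 1's active cuts into itself. The iterates of any point form a monotone sequence, so they reach a fixed point $p$. Put $q=\sigma(p)$. □

The second lemma shows that the players miscoordinate across these two cuts in every round.

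**Lemma 2** *Let $p$ and $q$ be as in Lemma 1. Then, for every $t$,*

$$i_t>p\iff j_t\le q,\tag{6}$$

*and the sequences $U_p(t)$ and $V_q(t)$ are bounded.*

*Proof* Suppose that $i_t>p$ and $j_t>q$ for some $t$. Then $U_p(t)\ge0$ by (5), and $\alpha_p(j_t)>0$ by (2), since $q=\sigma(p)$. So $U_p(t+1)>0$, and (5) gives $i_{t+1}>p$. Since $p=\tau(q)$, the same argument gives $j_{t+1}>q$. By induction both players stay above their cuts forever, which is impossible because the cuts are active. Reversing the signs excludes the case $i_t\le p$, $j_t\le q$. This proves (6).

By (2), (5) and (6), at each time either $U_p(t)\ge0>\alpha_p(j_t)$ or $U_p(t)\le0<\alpha_p(j_t)$. Hence (3) yields

$$|U_p(t+1)|\le\max\{|U_p(t)|,\ |\alpha_p(j_t)|\}.$$

So $|U_p(t)|$ never exceeds the larger of $|U_p(1)|$ and $\max_j|\alpha_p(j)|$. The argument for $V_q$ is the same. □

Berger's theorem now follows, with convergence to a single point.

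**Theorem 1** *In a nondegenerate bimatrix game with ordinal complementarities and diminishing marginal returns, every FP process converges to a Nash equilibrium. In particular, such a game has the fictitious play property.*

*Proof* If play is eventually constant, the beliefs converge by (1). Otherwise take $p$ and $q$ from Lemma 1. Since $U_p$ is bounded, (4) shows that $U_i(t)\to+\infty$ for $i<p$ and $U_i(t)\to-\infty$ for $i>p$. By (5), eventually $i_t\in\{p,p+1\}$. Likewise, eventually $j_t\in\{q,q+1\}$, so $y_j(t)\to0$ for all other columns $j$. Together with $U_p(t)/t\to0$, this gives

$$y_q(t)+y_{q+1}(t)\to1,\qquad \alpha_p(q)\,y_q(t)+\alpha_p(q+1)\,y_{q+1}(t)\to0.\tag{7}$$

The two linear forms in (7) are independent, because $\alpha_p(q)<0<\alpha_p(q+1)$ by (2). Hence $\mathbf y(t)$ converges, and by symmetry so does $\mathbf x(t)$.

In either case, a pure strategy with positive weight in the limit is played infinitely often. It is thus a best response to beliefs at arbitrarily late times, and by continuity to their limit. So the limit is a Nash equilibrium. □

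Two further facts about the limit $(\mathbf x^*,\mathbf y^*)$ can be read off from the proof. First, a strategy played only finitely often has weight $O(1/t)$, and when play does not settle, $U_p(t)/t$ and $V_q(t)/t$ are $O(1/t)$ too. The errors in (7) are then of this order. So in both cases the distance from $(\mathbf x(t),\mathbf y(t))$ to $(\mathbf x^*,\mathbf y^*)$ is $O(1/t)$, where the constant may depend on the process.

Second, if play does not settle, then by (6) it eventually visits only the cells $(p,q+1)$ and $(p+1,q)$. A mixed limit must therefore satisfy $x^*_p=y^*_{q+1}$. This is a precise form of the symmetry condition that Berger (2003) mentions without proof after his Theorem 1.

## 5 Discussion

Each hypothesis has a simple role. Nondegeneracy and OC tie every cut to one cut of the opponent. DMR makes this assignment monotone, orders the scores, and separates them linearly in time. Ties need no attention, since (5) holds for every choice of best responses. Nor does it matter whether the players switch together, or by how many strategies they move.

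The argument also gives Krishna's original result. There the game has DMR and may be degenerate, each $\alpha_i$ and $\beta_j$ is strictly increasing, and the players choose their highest best responses. The second inequality in (2) becomes weak, while (5) sharpens to $i_t>i\iff U_i(t)\ge0$. In Lemma 1 it then suffices that $U_i$ is eventually monotone. In Lemma 2, $U_p(t+1)\ge0$ already implies $i_{t+1}>p$, and the bound on $|U_p(t+1)|$ is unchanged. The forms in (7) remain independent, since $\alpha_p(q)<0\le\alpha_p(q+1)$.

Berger's longer route has a by-product that ours lacks, namely his Theorem 2 on generalized ordinal potential games with DMR. In such games the thresholds in (2) need not exist. We also make no claim about strategic complementarities without DMR, where (5) can fail; on that problem see Berger (2009).
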